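\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\title{Three-term large-time asymptotic expansion of the value function for dissipative nonlinear optimal control problems with a nondegenerate turnpike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function of a strictly dissipative nonlinear optimal control problem with prescribed endpoints as the horizon tends to infinity. Assuming local controllability to trajectories at small cost, we extend the two-term expansion of A\v{s}kovi\'c, Tr\'elat and Zidani to Banach state spaces. In Hilbert spaces, if the problem is smooth, nondegenerate and controllable with a Lipschitz bound near the turnpike, the remainder is exponentially small whenever the second term is finite. Under a spectral gap condition, automatic in finite dimension, we compute the third term. It is the most favourable interaction between the tails of the two boundary layers. Minimizers need not exist or be unique. The results apply to the cubic heat equation with a localized control and a small target.
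\end{abstract}

\section{Introduction}

One way to approach long-horizon value functions is through Hamilton--Jacobi equations. For a Tonelli Lagrangian on a compact manifold, the normalized Lax--Oleinik semigroup converges \cite{Fathi}. The convergence is exponential when the Aubry set consists of finitely many hyperbolic equilibria \cite{ISM}, whereas for hyperbolic periodic orbits the optimal rate is $1/t$ \cite{CZ}. These results concern finite-dimensional systems in which every velocity is allowed.

\medskip
For control systems, the relevant mechanism is the \emph{turnpike property}: long optimal trajectories spend most of their time near an optimal steady state. Exponential forms of this property are known in finite dimension \cite{AK,TZ}, in Hilbert spaces \cite{TZZ}, for semilinear parabolic equations \cite{GSS,Pighin} and in discrete time \cite{DGSW,PCG}. Its link with dissipativity in the sense of Willems \cite{Willems} is studied in \cite{DGSW,TrZh}.

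\medskip
The turnpike suggests that the optimal cost $v(T,x,z)$ of joining $x$ to $z$ in time $T$ grows like $T\bar v$, where $\bar v$ is the optimal steady cost. For linear quadratic (LQ) problems, the next term was found in \cite{EKPZ,ATZlq}. The paper \cite{ATZlq} obtains an exponentially small remainder and allows Hilbert spaces; for a prescribed final state it requires an exactly controllable group. It also observes that the LQ expansion can be continued, but leaves the further terms without an interpretation. For nonlinear strictly dissipative problems in finite dimension, A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} proved that
\begin{equation}\label{two}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)+\mathrm{o}(1),
\end{equation}
where $v_f$ and $v_b$ are the values of a forward and a backward infinite-horizon problem. They assume, among other things, that the three problems have unique and uniformly bounded solutions. They give no rate, and they state the nonlinear infinite-dimensional case as an open problem.

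\medskip
In this paper we first prove \eqref{two} in Banach spaces, assuming only strict dissipativity and local controllability to trajectories at small cost. This part is elementary and follows the cutting and pasting argument of \cite{ATZ}. Our main contribution is the next term:
\begin{equation}\label{three}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)-\max_{a\in\A(x),\,b\in\B(z)}\langle b,\T_Ta\rangle+\mathrm{o}(\|\T_T\|).
\end{equation}
Here $\T_t$ is the exponentially stable closed-loop semigroup of the LQ approximation at the turnpike. The compact sets $\A(x)$ and $\B(z)$ collect the asymptotic amplitudes of the forward and backward minimizing sequences. We prove \eqref{three} in Hilbert spaces under smoothness, Lipschitz controllability, nondegeneracy and spectral gap conditions. These additional conditions only involve a neighbourhood of the turnpike, but the conclusion holds for all $x,z$ such that $v_f(x)$ and $v_b(z)$ are finite. Away from the turnpike, minimizers may saturate the constraints, be abnormal, be multiple or fail to exist. To our knowledge, \eqref{three} is new for nonlinear control problems even in finite dimension.

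\medskip
Several ingredients are classical: the local smoothness of the infinite-horizon value function \cite{Lukes}, the Morse lemma in Hilbert spaces \cite{Palais}, the representation of semiconcave functions as minima of smooth ones \cite{CS}, and Danskin's perturbation argument \cite{Danskin}. Lemma~\ref{bellman} below plays the role that the Shilnikov lemma plays in Hamiltonian dynamics (see \cite{BN}). It is proved on value functions, so that no multiplier is needed for the final constraint.

\section{Setting of the problem}

Let $X$ and $U$ be real Banach spaces. To treat ordinary and partial differential equations together, we describe a control system $\dot y=f(y,u)$, with its constraints, by its admissible pairs $(y,u)\in C(I,X)\times L^2(I,U)$, where $I$ is a compact interval. We require that admissibility be preserved by time translation, restriction and concatenation, and that the running cost $f^0(y,u)$ be integrable along admissible pairs. A pair on a half-line is admissible if its restrictions to compact intervals are. From now on all pairs are admissible. The value function is
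\[
v(T,x,z):=\inf\Big\{\int_0^Tf^0(y,u)\,dt\ :\ y(0)=x,\ y(T)=z\Big\},\qquad\inf\emptyset=+\infty .
\]

We fix a constant pair $(\bar y,\bar u)$, the turnpike, and translate the variables so that $(\bar y,\bar u)=(0,0)$. We set
\[
\bar v:=f^0(\bar y,\bar u),\qquad w:=f^0-\bar v,\qquad C_T(x,z):=v(T,x,z)-T\bar v .
\]
The \emph{cost} of a pair is the integral of $w$ along it. A pair is \emph{$\eps$-optimal} if its cost is within $\eps$ of the infimum for the same interval and endpoints. This property passes to subintervals. Clearly $C_t(0,0)\le0$ and $C_{s+t}(x,z)\le C_s(x,\xi)+C_t(\xi,z)$.

The forward and backward problems are
\begin{align*}
v_f(x)&:=\inf\Big\{\int_0^{+\infty}w(y,u)\,dt\ :\ y(0)=x,\ y\text{ bounded}\Big\},\\
v_b(z)&:=\inf\Big\{\int_{-\infty}^0w(y,u)\,dt\ :\ y(0)=z,\ y\text{ bounded}\Big\}.
\end{align*}
The integrals exist in $(-\infty,+\infty]$ by Lemma~\ref{half}. The definition of $v_b$ does not require the dynamics to be reversible. When both values are finite, we write
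\[
R(T):=v(T,x,z)-T\bar v-v_f(x)-v_b(z).
\]

An \emph{arc} is a pair on an interval $[t,t+1]$, and its \emph{size} is $\|y(t)\|+\|u\|_{L^2(t,t+1)}$. The unit of time is arbitrary. We denote by $B_r$ the open ball of radius $r$ about $0$ in $X$, and by $X'$ the dual of $X$.

\section{Assumptions}

\noindent\textit{\textbf{Assumption of global nature}}

\medskip
\noindent$(H_1)$ (\textit{Strict dissipativity}). There is a function $S:X\to\R$, bounded on bounded sets and continuous at $0$, with $S(0)=0$, such that the \emph{dissipation}
\[
\D_{[s,t]}:=\int_s^tw(y,u)\,d\tau+S(y(s))-S(y(t))
\]
is nonnegative along every pair. Moreover, for every $\delta>0$ there is $\kappa>0$ such that $\D_{[0,1]}\le\kappa$ implies $\|y(1)\|+\|u\|_{L^2(0,1)}\le\delta$.

\medskip
\noindent\textit{\textbf{Assumptions of local nature}}

\medskip
\noindent$(H_2)$ (\textit{Controllability to trajectories at small cost}). For every $\eps>0$ there is $\delta>0$ such that $C_1(\xi,y(1))\le\eps$ whenever $\|\xi\|\le\delta$ and $(y,u)$ is an arc on $[0,1]$ of size at most $\delta$.

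\medskip
\noindent$(H_3)$ (\textit{Smoothness, Lipschitz controllability and nondegeneracy}). $X$ is a Hilbert space. There are a Hilbert space $\mathcal U$ and arcs $\gamma_\zeta=(y_\zeta,u_\zeta)$ on $[0,1]$, indexed by $\zeta=(\xi,e)$ near $0$ in $X\times\mathcal U$, with $y_\zeta(0)=\xi$ and $\gamma_0=(0,0)$. The state $y_\zeta\in C([0,1],X)$ and the cost $L(\zeta)$ of $\gamma_\zeta$ are $C^\infty$ functions of $\zeta$. With $\Phi(\zeta):=y_\zeta(1)$, the following hold.
\begin{itemize}
\item[(a)] For every $\eps>0$, each arc of sufficiently small size has the same endpoints as some $\gamma_\zeta$ with $\|\zeta\|\le\eps$, and either equals this $\gamma_\zeta$ or costs strictly more.
\item[(b)] There is $K$ such that, for all small $\xi,\xi',e$, some $e'$ satisfies $\Phi(\xi',e')=\Phi(\xi,e)$ and $\|e'-e\|\le K\|\xi'-\xi\|$.
\item[(c)] There are $c>0$ and a $C^\infty$ function $\Sigma$ with $\Sigma(0)=0$ such that, near $0$,
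\[
\ell(\zeta):=L(\zeta)+\Sigma(\xi)-\Sigma(\Phi(\zeta))\ge c\|\zeta\|^2 .
\]
\end{itemize}

Under $(H_3)$, the \emph{tangent LQ problem} is posed on sequences $\zeta_k=(\xi_k,e_k)$ with $\xi_{k+1}=D\Phi(0)\zeta_k$. Its cost is $\frac12\sum_kD^2\ell(0)[\zeta_k]^2$, and its state on $[k,k+1]$ is the derivative of $\zeta\mapsto y_\zeta$ at $0$ in the direction $\zeta_k$. By Lemma~\ref{normal}, the infinite-horizon tangent problem starting from $\xi$ has a value $\frac12\langle P\xi,\xi\rangle$ and a unique optimal state $t\mapsto\T_t\xi$, where $(\T_t)$ is an exponentially stable $C_0$-semigroup. We write $e^{-\nu}$ for the spectral radius of $\T_1$, so that $\nu\in(0,+\infty]$. The \emph{closed-loop Gramian} is the symmetric operator $W:X'\to X$ defined by
\begin{equation}\label{gram}
\tfrac12\langle p,Wp\rangle=\sup\Big\{\langle p,\xi_N\rangle-\tfrac12\langle P\xi_N,\xi_N\rangle-\tfrac12\sum_{k<N}D^2\ell(0)[\zeta_k]^2\Big\},
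\end{equation}
where the supremum is over all $N$ and all tangent sequences with $\xi_0=0$.

\medskip
\noindent$(H_4)$ (\textit{Spectral gap}). The essential spectral radius of $\T_1$ is strictly smaller than $e^{-\nu}$. In particular, $\nu<+\infty$.

\medskip
Under $(H_4)$, let $\Pi$ be the spectral projection of $\T_1$ for the eigenvalues of modulus $e^{-\nu}$. The spaces $E:=\Pi X$ and $E_*:=\Pi^*X'$ are finite-dimensional. A minimizing sequence $(y_j,u_j)$ for $v_f(x)$ has \emph{amplitude} $a\in E$ if
\[
\limsup_{j\to\infty}\|y_j(k)-\T_ka\|=\mathrm{o}(e^{-\nu k})\qquad(k\in\mathbb N,\ k\to\infty).
\]
A minimizing sequence for $v_b(z)$ has \emph{amplitude} $b\in E_*$ if
\[
\limsup_{j\to\infty}\|y_j(-k)-W\T_k^*b\|=\mathrm{o}(e^{-\nu k})\qquad(k\in\mathbb N,\ k\to\infty).
\]
We denote by $\A(x)$ and $\B(z)$ the sets of these amplitudes.

\section{Comments}

The hypotheses of \cite{ATZ} imply $(H_1)$ and $(H_2)$; see Corollary~\ref{ode}. In that paper $S$ is bounded. The proof of Lemma~\ref{half} then shows that every trajectory of finite cost is bounded, so that our $v_f$ and $v_b$ coincide with theirs.

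\medskip
Assumption $(H_2)$ does not ask that a neighbourhood of the turnpike be reachable, which would exclude parabolic equations. It follows at once from $(H_3)$(a),(b). In $(H_3)$, for a partial differential equation the parameter $e$ will be the control itself. For an ordinary differential equation it will be the final point of an extremal arc.

\medskip
Without nondegeneracy the remainder need not be exponentially small. Take $\dot y=u\in[-2,2]$, $f^0=\frac12(u^2+y^4)$, $x=1$ and $z=0$. Then $f^0=\frac12(u+y|y|)^2-\frac13\frac d{dt}|y|^3$, so $R(T)=\inf\frac12\int_0^T(u+y|y|)^2dt$. The flow of $\dot y=-y|y|$ is nonexpansive and sends $1$ to $1/(1+T)$. Reaching $0$ therefore requires $\int_0^T\big|u+y|y|\big|\,dt\ge1/(1+T)$, whence $R(T)\ge1/(2T(1+T)^2)$.

\medskip
Under $(H_1)$, $(H_3)$ and $(H_4)$, we shall see that every minimizing sequence has a subsequence with an amplitude. In particular, every optimal trajectory has one. Suppose that minimizing sequences have subsequences converging, weakly at each integer time, to optimal trajectories. Then $\A(x)$ and $\B(z)$ consist of the amplitudes of optimal trajectories, and they are singletons if these trajectories are unique.

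\section{Main result}

\begin{theorem}\label{main}
Assume $(H_1)$.
\begin{itemize}
\item[(i)] Under $(H_2)$, for all $x,z\in X$,
\[
\lim_{T\to+\infty}\big(v(T,x,z)-T\bar v\big)=v_f(x)+v_b(z)\quad\text{in }(-\infty,+\infty].
\]
\item[(ii)] Under $(H_3)$, if $v_f(x)$ and $v_b(z)$ are finite, then $R(T)=\mathrm O(e^{-\mu T})$ for every $\mu\in(0,\nu)$.
\item[(iii)] Under $(H_3)$ and $(H_4)$, if $v_f(x)$ and $v_b(z)$ are finite, then $\A(x)$ and $\B(z)$ are nonempty and compact, and the expansion \eqref{three} holds as $T\to+\infty$.
\item[(iv)] Under $(H_3)$ and $(H_4)$, there are $x,z$ arbitrarily near the turnpike, with $v_f(x)$ and $v_b(z)$ finite, such that $\liminf_{T\to+\infty}R(T)/\|\T_T\|<0$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\langle b,\T_Ta\rangle=\langle\T_{T-t}^*b,\T_ta\rangle$, the third term pairs the tail of the initial layer with the tail of the final layer, at any intermediate time $t$. When there are several optimal layers, the finite horizon selects those that interact most favourably. The term may vanish for particular endpoints, but by (iv) its order is attained for every system satisfying the assumptions. As a check, take $\dot y=u$ and $f^0=\frac12(y^2+u^2)$. Then $\T_t=e^{-t}$, $W=\frac12$, $a=x$ and $b=2z$, and indeed
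\[
v(T,x,z)=\frac{(x^2+z^2)\cosh T-2xz}{2\sinh T}=\frac{x^2+z^2}2-2xze^{-T}+\mathrm O(e^{-2T}).
\]
\end{remark}

\begin{corollary}[Finite dimension]\label{ode}
Consider $\dot y=f(y,u)$ in $\R^d$, with $u$ in a compact set $\Omega\subset\R^{d'}$ and $f,f^0$ of class $C^1$. Assume that $f(\bar y,\bar u)=0$, that $\bar u$ is interior to $\Omega$, and that $(A,B):=(\partial_yf,\partial_uf)(\bar y,\bar u)$ satisfies the Kalman condition. Assume that, for some locally bounded $S$ and some continuous increasing $\alpha$ with $\alpha(0)=0$, every pair satisfies
\begin{equation}\label{sd}
\D_{[0,T]}\ge\int_0^T\alpha\big(|(y-\bar y,u-\bar u)|\big)\,dt .
\end{equation}
Then conclusion (i) holds.

Assume moreover that $f,f^0$ are $C^\infty$ near $(\bar y,\bar u)$. Let $\bar\lambda$ be the Lagrange multiplier of the static problem and let $Q$ be the Hessian of $f^0-\langle\bar\lambda,f\rangle$ at $(\bar y,\bar u)$. Suppose that $Q_{uu}$ is invertible and that the linearized extremal system
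\begin{equation}\label{ham}
\dot y=Ay+Bu,\quad\dot\lambda=-A^\top\lambda+Q_{yy}y+Q_{yu}u,\quad B^\top\lambda=Q_{uy}y+Q_{uu}u
\end{equation}
has no eigenvalue in $i\R$. Then conclusions (ii)--(iv) hold with
\begin{equation}\label{TW}
\T_t=e^{tA_-},\qquad W=\int_0^{+\infty}e^{tA_-}BQ_{uu}^{-1}B^\top e^{tA_-^\top}dt,
\end{equation}
where $A_-$ is the stable closed-loop matrix given by the Riccati equation for $(A,B,Q)$.
\end{corollary}

\begin{corollary}[Cubic heat equation]\label{heat}
Let $\mathcal O\subset\R^d$, $d\le3$, be a smooth bounded connected open set, and let $\omega\subset\mathcal O$ be open and nonempty. In $X=H_0^1(\mathcal O)$, with $U=L^2(\omega)$, consider
\[
\partial_ty-\Delta y+y^3=1_\omega u,\qquad f^0=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac12\|u\|_{L^2}^2 .
\]
If $\|y_d\|_{L^2}$ is small, then $(H_1)$--$(H_4)$ hold at a steady pair $(\bar y,\bar u)$. The expansion \eqref{three} is valid for every $x\in H_0^1(\mathcal O)$ and every $z$ reachable from $\bar y$ in finite time.
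\end{corollary}

\subsection{Some useful lemmas}

We assume $(H_1)$ and $(H_2)$ throughout. The letter $K$ denotes constants that may change from line to line.

Call $\eta\in X$ \emph{$\eps$-close} if $C_1(\eta,0)\le\eps$ and $C_1(0,\eta)\le\eps$. By dissipativity, this implies $|S(\eta)|\le\eps$. For every $\eps>0$ there is $\kappa>0$ such that
\begin{equation}\label{close}
\D_{[t-2,t]}\le\kappa\ \Longrightarrow\
\begin{cases}\text{the arc on $[t-1,t]$ has size at most $\eps$,}\\ \|y(t)\|\le\eps\text{ and $y(t)$ is $\eps$-close.}\end{cases}
\end{equation}
To see this, apply $(H_1)$ on both unit intervals. Then apply $(H_2)$ once to the arc on $[t-1,t]$ with $\xi=0$, and once to the steady arc with $\xi=y(t)$.

\begin{lemma}\label{half}
The cost of a pair on a half-line with bounded state exists in $(-\infty,+\infty]$. If it is finite, then $y(t)\to0$ and $y(t)$ is $\mathrm o(1)$-close as $|t|\to\infty$. Moreover, $C_T(x,0)\downarrow v_f(x)$ and $C_T(0,z)\downarrow v_b(z)$ as $T\to+\infty$.
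\end{lemma}

\begin{proof}
Dissipation is additive and nonnegative, and $S(y(\cdot))$ is bounded. If the total dissipation is infinite, the cost is therefore $+\infty$. Otherwise \eqref{close} applies for large $|t|$, so $S(y(t))\to0$ and the integral converges.

Waiting at the turnpike shows that $C_T(x,0)$ is nonincreasing in $T$ and at least $v_f(x)$. Conversely, a forward pair of finite cost gives $C_{t+1}(x,0)\le\int_0^tw+\mathrm o(1)$. The backward case is symmetric.
\end{proof}

The next lemma is a turnpike statement of a standard type; compare \cite{Zas}.

\begin{lemma}\label{turn}
Given $D_0,\kappa>0$, there are $n\in\mathbb N$ and $\eps>0$ with the following property. Every $\eps$-optimal pair on $[0,T]$, with $T\ge2n+2$ and $\D_{[0,T]}\le D_0$, satisfies $\D_{[n,T-n]}\le\kappa$. If in addition $\|y(0)\|\le\eps$, then $\D_{[0,T-n]}\le\kappa$.
\end{lemma}

\begin{proof}
If $n$ is large, the pigeonhole principle and \eqref{close} give $s\le n$ and $t\ge T-n$ such that $y(s)$ and $y(t)$ are $\kappa/5$-close. Take $\eps\le\kappa/5$. Comparison with a pair that goes from $y(s)$ to $0$, waits, and goes to $y(t)$ gives $\int_s^tw\le3\kappa/5$. Hence $\D_{[s,t]}\le\kappa$. If $\eps$ is small and $\|y(0)\|\le\eps$, then $C_1(y(0),0)$ and $S(y(0))$ are at most $\kappa/5$, and we may take $s=0$.
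\end{proof}

From now on we assume $(H_3)$. Only finitely many derivatives will be used. We shrink neighbourhoods so that these are bounded, and ``smooth'' refers to these derivatives.

\begin{lemma}[Normal form]\label{normal}
There is a smooth local change of variables $(\xi,e)\leftrightarrow(\xi,q)$ fixing $0$ such that, with $\Psi(\xi,q):=\Phi(\xi,e)$,
\begin{equation}\label{nf}
L(\xi,e)=\tfrac12\|q\|^2+v_f(\xi)-v_f(\Psi(\xi,q)).
\end{equation}
The function $v_f$ is smooth near $0$ and $v_f(0)=0$. For small $\xi$, the forward problem has a unique optimal state $\phi_t(\xi)$, and
\[
\phi_1=\Psi(\cdot,0),\qquad\phi_{t+s}=\phi_t\circ\phi_s,\qquad\sup_{0\le s\le1}\|\phi_s(\xi)-\T_s\xi\|=\mathrm O(\|\xi\|^2).
\]
With $M:=D_\xi\Psi(0)$ and $\Gamma:=D_q\Psi(0)$, the operator $\T_1=M$ has spectral radius less than $1$, and
\begin{equation}\label{Wsum}
\operatorname{Ran}M\subset\operatorname{Ran}\Gamma,\qquad W=\sum_{k\ge0}M^k\Gamma\Gamma^*M^{*k}.
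\end{equation}
\end{lemma}

\begin{proof}
Let $h\in X$. Apply $(H_3)$(b) with $(\xi,e)=0$ and $\xi'=th$, and take a weak limit point of $e'/t$ as $t\to0$. This gives $e$ with $D\Phi(0)(h,e)=0$ and $\|e\|\le K\|h\|$. The solution of least norm is $Fh$ for a bounded linear operator $F$. After replacing $e$ by $e+F\xi$, we may assume that $D_\xi\Phi(0)=0$.

By the implicit function theorem, for small $(\xi,\mathbf e)\in X\times\ell^2(\mathbb N,\mathcal U)$ the recursion $\xi_0=\xi$, $\xi_{k+1}=\Phi(\xi_k,e_k)$ has a solution in $\ell^2(\mathbb N,X)$ depending smoothly on $(\xi,\mathbf e)$. Since $\ell$ and $D\ell$ vanish at $0$, the function $J(\xi,\mathbf e):=\sum_k\ell(\xi_k,e_k)$ is smooth. It vanishes at $0$ and is at least $c(\|\xi\|^2+\|\mathbf e\|^2)$. Hence, for small $\xi$, it is uniformly convex in $\mathbf e$ on a fixed ball, and its minimizer $\mathbf e(\xi)$ on that ball is smooth in $\xi$, with $\mathbf e(0)=0$. The minimum $V(\xi)$ satisfies $c\|\xi\|^2\le V(\xi)\le K\|\xi\|^2$.

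Set $\Lambda(\xi,e):=\ell(\xi,e)+V(\Phi(\xi,e))-V(\xi)$. For small $(\xi,e)$, the sequence consisting of $e$ followed by $\mathbf e(\Phi(\xi,e))$ lies in the fixed ball, so $\Lambda\ge0$. The shift of $\mathbf e(\xi)$ also lies in that ball, so $\Lambda(\xi,e_0(\xi))=0$, where $e_0(\xi)$ is the first entry of $\mathbf e(\xi)$. By Taylor's formula,
\[
\Lambda(\xi,e_0(\xi)+\tilde e)=\tfrac12\langle\mathcal R(\xi,\tilde e)\tilde e,\tilde e\rangle
\]
with $\mathcal R$ smooth and self-adjoint. Since $V\ge0$, we have $\mathcal R(0)\ge2c$. Thus $q:=\mathcal R(\xi,\tilde e)^{1/2}\tilde e$ is a valid change of variables, and
\begin{equation}\label{nf2}
\ell=\tfrac12\|q\|^2+V(\xi)-V(\Psi(\xi,q)).
\end{equation}
This is \eqref{nf} with $V-\Sigma$ in place of $v_f$.

Taking $q=0$ gives $V(\Psi(\xi,0))\le(1-c/K)V(\xi)$. Hence the $k$-th iterate of $\Psi(\cdot,0)$ at $\xi$ has norm at most $K\vartheta^k\|\xi\|$ for some $\vartheta<1$, and $\|M^k\|\le K\vartheta^k$. The concatenation of the corresponding arcs has cost $(V-\Sigma)(\xi)$; call its state $\phi_t(\xi)$.

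Consider any forward pair from $\xi$ of cost at most $(V-\Sigma)(\xi)$. Its total dissipation is at most $(V-\Sigma+S)(\xi)$, which tends to $0$ with $\xi$. So all its arcs on the intervals $[k,k+1]$ are small, and $(H_3)$(a) provides parameters $q_k$ for them. Its cost is then at least $(V-\Sigma)(\xi)+\frac12\sum\|q_k\|^2$, with equality only if its arcs belong to the family $\gamma_\zeta$. It is therefore the concatenation above. This proves uniqueness and $v_f=V-\Sigma$. The semigroup property follows, because tails of optimal pairs are optimal.

Finally, differentiate \eqref{nf2} twice at $0$, and put $P:=D^2V(0)$. The tangent problem becomes $\xi_{k+1}=M\xi_k+\Gamma q_k$ with stage cost
\[
\tfrac12\|q_k\|^2+\tfrac12\langle P\xi_k,\xi_k\rangle-\tfrac12\langle P\xi_{k+1},\xi_{k+1}\rangle .
\]
By $(H_3)$(c), finite cost forces $\xi_k\to0$. The unique optimum is thus $q_k=0$, and $\T_t=D\phi_t(0)$. The supremum in \eqref{gram} equals $\frac12\sum_k\|\Gamma^*M^{*k}p\|^2$. The range inclusion restates the first paragraph of the proof.
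\end{proof}

Set $\rho:=e^{-\nu}$ and fix $\theta\in(\rho,1)$. Under $(H_4)$ we restrict this choice as follows. We first fix $\sigma<\rho$ larger than $\rho^{3/2}$ and than the spectral radius of $M(I-\Pi)$. We then take $\theta$ so near $\rho$ that
\begin{equation}\label{rates}
\theta^{3/2}<\sigma,\qquad\beta:=\theta^{2/3}\sigma^{1/3}<\rho .
\end{equation}

\begin{lemma}\label{lin}
Assume $(H_4)$. If $a\in E$ and $M^ka=\mathrm o(\rho^k)$, then $a=0$. If $\|x_{k+1}-Mx_k\|\le\delta\theta^{3k/2}$ for all $k\ge0$, then there is $a\in E$ such that
\[
\|x_k-M^ka\|\le K(\|x_0\|+\delta)\sigma^k,\qquad\|a-\Pi x_0\|\le K\delta .
\]
The same statements hold for $M^*$ and $E_*$. Moreover, $W$ is injective on $E_*$.
\end{lemma}

\begin{proof}
If $a\in E$ is nonzero, some complex polynomial in $M$ maps it to an eigenvector for an eigenvalue of modulus $\rho$. This gives the first claim. For the second, put $d_j:=x_{j+1}-Mx_j$ and $a:=\Pi x_0+\sum_jM^{-j-1}\Pi d_j$, the inverses being taken on $E$. Then
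\[
x_k-M^ka=M^k(I-\Pi)x_0+\sum_{j<k}M^{k-1-j}(I-\Pi)d_j-\sum_{j\ge k}M^{k-1-j}\Pi d_j,
\]
and the estimates follow from the choice of $\sigma$ and $\theta$. Finally, by \eqref{Wsum}, $Wb=0$ implies $\Gamma^*b=0$ and hence $M^*b=0$. For $b\in E_*$ this forces $b=0$.
\end{proof}

We give $X$ the equivalent Hilbert norm $(\sum_k\theta_0^{-2k}\|M^k\xi\|^2)^{1/2}$, where $\rho<\theta_0<\theta$. Then $\|D_\xi\Psi\|\le\theta$ near $0$. For small $r$, and $r_*$ a small fixed multiple of $r$, we have $\Psi(\xi,q)\in B_r$ whenever $\xi\in B_r$ and $\|q\|\le r_*$. On $B_r$ we have $\|\phi_k(\xi)\|\le\theta^k\|\xi\|$. Under $(H_4)$, Lemma~\ref{lin} therefore gives a map $a:B_r\to E$ with
\begin{equation}\label{amp}
\|\phi_k(\xi)-M^ka(\xi)\|\le K\sigma^k,\qquad a(\xi)=\Pi\xi+\mathrm O(\|\xi\|^2).
\end{equation}

For $\q=(q_0,\dots,q_{N-1})$, let $Y_N(\xi,\q):=\xi_N$, where $\xi_0=\xi$ and $\xi_{k+1}=\Psi(\xi_k,q_k)$. We write $\|\q\|$ for the $\ell^2$ norm. For bounded $g:B_r\to\R$, define
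\[
G_Ng(\xi):=\inf\big\{\tfrac12\|\q\|^2+g(Y_N(\xi,\q))\ :\ \|q_k\|\le r_*\text{ for all }k\big\}.
\]
These operators commute with infima, and $G_{k+m}=G_kG_m$.

\begin{lemma}\label{bellman}
\emph{(a)} If $g$ is $1$-Lipschitz, then $G_mg$ is $\theta^m$-Lipschitz and
\begin{equation}\label{shift}
0\le G_mg(\phi_k(\xi))-G_{k+m}g(\xi)\le K\theta^{2m}.
\end{equation}
In particular, $G_mg(0)$ decreases to a number $G_\infty g$, with error $\mathrm O(\theta^{2m})$.

\emph{(b)} Assume $(H_4)$. There is $\delta_0\in(0,1]$, independent of the small radius $r$, with the following property. Let $\chi$ be convex and $C^2$ on $B_r$, with $\|D\chi\|\le\delta_0$ and $\|D^2\chi\|\le K_2$. Then there is $b(\chi)\in E_*$, with $\|b(\chi)\|\le K$, such that
\begin{equation}\label{exp}
\big|G_N\chi(\xi)-G_\infty\chi+\langle b(\chi),M^Na(\xi)\rangle\big|\le K\beta^N\qquad(\xi\in B_r).
\end{equation}
Moreover, for $\eps\le1$, the states of any $\eps$-minimizer for $G_N\chi(0)$ satisfy
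\begin{equation}\label{traj}
\|\xi_{N-m}-WM^{*m}b(\chi)\|\le K(\sigma^m+\sqrt\eps)\qquad(0\le m\le N/2).
\end{equation}
Here $K$ may depend on $r$ and $K_2$, but not otherwise on $\chi$.
\end{lemma}

\begin{proof}
Differentiating the recursion in a direction $(h,\hat\q)$ gives
\begin{equation}\label{var}
\|DY_m(h,\hat\q)\|\le\theta^m\|h\|+K_1\|\hat\q\|,\qquad
\|D^2Y_m[(h,\hat\q)]^2\|\le K_1(\theta^m\|h\|^2+\|\hat\q\|^2),
\end{equation}
with $K_1\ge1$ independent of $m$ and $r$. For the second bound, note that the second variation is at most $K\sum_{j<m}\theta^{m-1-j}(\theta^{2j}\|h\|^2+\|\hat\q\|^2)$.

(a) The Lipschitz bound follows from \eqref{var}. Consequently,
\[
\tfrac12\|\q\|^2+G_mg(Y_k(\xi,\q))\ge G_mg(\phi_k(\xi))+\tfrac12\|\q\|^2-K_1\theta^m\|\q\|,
\]
with equality at $\q=0$. Minimizing over $\q$ gives \eqref{shift}.

(b) Take $\delta_0:=1/K_1$ and put $\chi_m:=G_m\chi$. By \eqref{var} and the convexity of $\chi$, the Hessian of $\frac12\|\q\|^2+\chi(Y_m(\xi,\q))$ in the direction $(h,\hat\q)$ is at least $-\theta^m\|h\|^2$. In the direction $(h,0)$ it is at most $K\theta^m\|h\|^2$. Minimizing a jointly convex function over $\q$ in a convex set gives a convex function, and an infimum of concave functions is concave. So $\chi_m+\theta^m\|\cdot\|^2$ is convex and $\chi_m-K\theta^m\|\cdot\|^2$ is concave. As $\chi_m$ is Lipschitz, there is $p_m\in X'$ with $\|p_m\|\le\theta^m$ and
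\begin{equation}\label{taylor}
\chi_m(\xi)=\chi_m(0)-\langle p_m,\xi\rangle+\mathrm O(\theta^m\|\xi\|^2).
\end{equation}
Insert this in \eqref{shift} with $k=1$, and subtract the same relation at $\xi=0$. We get
\[
\langle p_{m+1}-M^*p_m,\xi\rangle=\mathrm O(\theta^{2m}+\theta^m\|\xi\|^2).
\]
Choosing $\|\xi\|=\frac r2\theta^{m/2}$ gives $\|p_{m+1}-M^*p_m\|\le K\theta^{3m/2}$. By Lemma~\ref{lin}, $p_m=M^{*m}b+\mathrm O(\sigma^m)$ for some $b=b(\chi)\in E_*$ with $\|b\|\le K$.

For $N=k+m$, relations \eqref{shift}, \eqref{taylor} and \eqref{amp} now give
\[
G_N\chi(\xi)=G_\infty\chi-\langle b,M^Na(\xi)\rangle+\mathrm O\big(\theta^{2m}+\theta^{m+2k}+\sigma^m\theta^k+\theta^m\sigma^k\big).
\]
Take $m=\lceil2N/3\rceil$. Since $\theta^2<\sigma<\theta$, each error term is $\mathrm O(\beta^N)$. This proves \eqref{exp}.

It suffices to prove \eqref{traj} for large $m$. Let $k=N-m$, so that $k\ge m$. The first $k$ controls $\q$ of the $\eps$-minimizer form an $\eps$-minimizer of $\frac12\|\q\|^2+\chi_m(Y_k(0,\q))$. Comparison with $0$ gives $\|\q\|\le K(\theta^m+\sqrt\eps)$. By \eqref{var}, $Y_k(0,\q)=\mathcal L\q+\mathrm O(\|\q\|^2)$, where $\mathcal L\q:=\sum_jM^{k-1-j}\Gamma q_j$. By \eqref{taylor}, the functional is therefore a constant plus
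\[
\tfrac12\|\q-\mathcal L^*p_m\|^2+\mathrm O(\theta^m\|\q\|^2).
\]
For large $m$, the sequence $\mathcal L^*p_m$ is an admissible competitor. Hence $\|\q-\mathcal L^*p_m\|^2\le K(\theta^{3m}+\eps)$, and $\xi_k=\mathcal L\mathcal L^*p_m+\mathrm O(\theta^{3m/2}+\sqrt\eps)$. Since $\mathcal L\mathcal L^*=W+\mathrm O(\theta^{2k})$, we obtain \eqref{traj}.
\end{proof}

The last lemma shows that the final constraint, seen from far enough in the past, acts as a semiconcave terminal cost.

\begin{lemma}\label{semi}
Let $v_b(z)<+\infty$ and $g_n:=C_n(\cdot,z)-v_f$. There is $K_2$ with the following property. For every $\delta>0$ there are $r_0>0$ and $n_0$ such that, for $n\ge n_0$, the function $g_n$ is finite and $\delta$-Lipschitz on $B_{r_0}$, and $g_n-\frac{K_2}2\|\cdot\|^2$ is concave there.
\end{lemma}

\begin{proof}
For small $\xi$ and large $n$, we have $C_n(\xi,z)\le C_1(\xi,0)+C_{n-1}(0,z)\le v_b(z)+1$. Nearly optimal pairs thus have bounded dissipation, and by Lemma~\ref{turn} their first arc is small. By $(H_3)$(a) and \eqref{nf}, for every small $\delta_1>0$ there are $r_0\le\delta_1$ and $n_0$ such that
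\[
g_n(\xi)=\inf_{\|q\|\le\delta_1}\big\{\tfrac12\|q\|^2+g_{n-1}(\Psi(\xi,q))\big\}\qquad(\xi\in B_{r_0},\ n\ge n_0).
\]
Moreover, the expression in braces is at least $g_n(\xi)$ on the whole domain of $\Psi$.

Property $(H_3)$(b) also holds for $\Psi$, because the change of variables is bi-Lipschitz. Given $\xi,\xi'\in B_{r_0}$ and $\|q\|\le\delta_1$, it provides $q'$ with $\Psi(\xi',q')=\Psi(\xi,q)$ and $\|q'\|^2-\|q\|^2\le K\delta_1\|\xi'-\xi\|$. Hence $g_n$ is $K\delta_1$-Lipschitz on $B_{r_0}$, which is the first claim. In particular, $g_{n-1}$ is $1$-Lipschitz on a fixed ball for all large $n$.

Now let $\xi\pm h\in B_{r_0}$ and $\|q\|\le\delta_1$. Choose $\hat q$ with $\Psi(\xi+h,q+\hat q)=\Psi(\xi,q)$ and $\|\hat q\|\le K\|h\|$. Taylor's formula gives $\Psi(\xi-h,q-\hat q)=\Psi(\xi,q)+\mathrm O(\|h\|^2)$. For small $\delta_1$ these points lie in the fixed ball. Using $q\pm\hat q$ at $\xi\pm h$ and minimizing over $q$, we find
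\[
g_n(\xi+h)+g_n(\xi-h)-2g_n(\xi)\le K_2\|h\|^2,
\]
with $K_2$ independent of $\delta_1$. So $g_n-\frac{K_2}2\|\cdot\|^2$ is continuous and midpoint concave, hence concave.
\end{proof}

\subsection{Proof of the main result}

\noindent$\triangleright$ \textbf{Step 1: proof of (i).}
By Lemma~\ref{half},
\[
C_T(x,z)\le C_{T/2}(x,0)+C_{T/2}(0,z)\longrightarrow v_f(x)+v_b(z).
\]
Conversely, suppose that $C_{T_j}(x,z)$ has a finite limit along some $T_j\to+\infty$, and take $1/j$-optimal pairs. Their dissipation is bounded, so by \eqref{close} they pass through $\mathrm o(1)$-close points. Cutting there and joining both pieces to the turnpike gives $v_f(x)+v_b(z)\le C_{T_j}(x,z)+\mathrm o(1)$. Since $C_T(x,z)\ge S(z)-S(x)$, this proves (i).

\medskip
\noindent$\triangleright$ \textbf{Step 2: localization and proof of (ii).}
Let $v_f(x)$ and $v_b(z)$ be finite. For (ii), take $\theta=e^{-\mu}$ and $\delta_0=1$. For (iii), take $\theta$ as in \eqref{rates} and $\delta_0$ as in Lemma~\ref{bellman}. Apply Lemma~\ref{semi} with $\delta=\delta_0/2$, and fix a small $r\le r_0$ with $4K_2r\le\delta_0$.

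Call an arc \emph{reducible} if some $\gamma_\zeta$, with parameters $\xi\in B_r$ and $\|q\|\le r_*$, has the same endpoints and no greater cost. Small arcs are reducible by $(H_3)$(a). Nearly optimal pairs for the problems listed below have uniformly bounded dissipation. Hence Lemma~\ref{turn} and $(H_1)$ give $r'\le r$, $\eps>0$ and an integer $n\ge n_0$ such that $\eps$-optimal pairs have these properties:
\begin{itemize}
\item[(P1)] For $C_{N+n}(\xi,z)$ with $\xi\in B_{r'}$ and $N\in\mathbb N$, the first $N$ arcs are reducible.
\item[(P2)] For $C_T(x,z)$ with $T$ large, and for $v_f(x)$, we have $y(t)\in B_{r'}$ when $n\le t\le n+1$.
\item[(P3)] For $v_f(x)$ the arcs on $[k,k+1]$, and for $v_b(z)$ the arcs on $[-k-1,-k]$, are reducible for all integers $k\ge n$.
\end{itemize}
One first obtains $r'$ from (P1), and then increases $n$ and decreases $\eps$.

Let $g:=g_n$. By (P1) and \eqref{nf},
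\begin{equation}\label{red}
C_{N+n}(\xi,z)=v_f(\xi)+G_Ng(\xi)\qquad(\xi\in B_{r'}).
\end{equation}
Taking $\xi=0$ gives $G_\infty g=v_b(z)$. For $t\in[n,n+1]$ and $\xi\in X$, define the excess
\[
\E_f(t,\xi):=C_t(x,\xi)+v_f(\xi)-v_f(x)\ge0 .
\]
Its infimum over $\xi$ is $0$, and by (P2), $\E_f(t,\xi)<\eps$ implies $\xi\in B_{r'}$. Write a large $T$ as $t+N+n$, with $t\in[n,n+1)$ and $N\in\mathbb N$. By (P2) and \eqref{red},
\begin{equation}\label{Rinf}
R(T)=\inf_{\xi\in B_{r'}}\big\{\E_f(t,\xi)+G_Ng(\xi)-G_\infty g\big\}.
\end{equation}
Lemma~\ref{bellman}(a) gives $R(T)=\mathrm O(\theta^N)$, which is (ii).

\medskip
\noindent$\triangleright$ \textbf{Step 3: a variational formula for the remainder.}
From now on we assume $(H_4)$. By Lemma~\ref{semi}, for each $\eta\in B_r$ there is $p_\eta$, with $\|p_\eta\|\le\delta_0/2$, such that
\[
\chi_\eta(\xi):=g(\eta)+\langle p_\eta,\xi-\eta\rangle+\tfrac{K_2}2\|\xi-\eta\|^2\ge g(\xi)\qquad(\xi\in B_r).
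\]
Thus $g=\inf_\eta\chi_\eta$, and Lemma~\ref{bellman}(b) applies uniformly to the functions $\chi_\eta$. On $E$, the semigroup $\T_t$ extends to a group. Set
\[
\E_b(\eta):=G_\infty\chi_\eta-v_b(z),\qquad\hat a(t,\xi):=\T_{-t}a(\xi),\qquad\hat b(\eta):=(M^*)^{-n}b(\chi_\eta).
\]
The maps $\hat a$ and $\hat b$ are bounded. We have $\inf_\eta\E_b=0$, because $G_Ng=\inf_\eta G_N\chi_\eta$ and the convergence at $0$ is uniform in $\eta$. Inserting \eqref{exp} in \eqref{Rinf} gives
\begin{equation}\label{key}
R(T)=\inf_{\xi\in B_{r'},\,\eta\in B_r}\Big\{\E_f(t,\xi)+\E_b(\eta)-\big\langle\hat b(\eta),\T_T\hat a(t,\xi)\big\rangle\Big\}+\mathrm O(\beta^T).
\end{equation}

Let $\A_t$ be the set of limits of sequences $\hat a(t,\xi_j)$ with $\E_f(t,\xi_j)\to0$. Let $\B_0$ be the set of limits of sequences $\hat b(\eta_j)$ with $\E_b(\eta_j)\to0$. Each is a decreasing intersection of nonempty compact subsets of a finite-dimensional space, so it is nonempty and compact. We now identify these sets.

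\medskip
\noindent$\triangleright$ \textbf{Step 4: the forward amplitudes.}
First let $t\in\{n,n+1\}$. Suppose that $\E_f(t,\xi_j)\to0$ and $\hat a(t,\xi_j)\to a$. Join $x$ to $\xi_j$ in time $t$ by a $1/j$-optimal pair, and then follow $\phi$. This gives a minimizing sequence, whose amplitude is $a$ by \eqref{amp}. So $\A_t\subset\A(x)$.

Conversely, take a minimizing sequence and put $\xi_j:=y_j(t)$. By (P3), for large $j$ its arcs after time $t$ reduce to controls $\q^j$, and its cost is at least $v_f(x)+\E_f(t,\xi_j)+\frac12\|\q^j\|^2$. Hence $\E_f(t,\xi_j)\to0$ and $\|\q^j\|\to0$. By \eqref{var}, $y_j(t+k)-\phi_k(\xi_j)\to0$ for each $k$. Along a subsequence, $\hat a(t,\xi_j)$ tends to some $a'\in\A_t$, and this subsequence has amplitude $a'$. If the whole sequence has an amplitude $a$, then $M^k(a-a')=\mathrm o(\rho^k)$, so $a=a'$. Thus $\A_n=\A_{n+1}=\A(x)$.

Now let $n\le t\le t+s\le n+1$ and $\E_f(t,\xi)<\eps$. Then
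\[
\E_f(t+s,\phi_s(\xi))\le\E_f(t,\xi),\qquad\hat a(t+s,\phi_s(\xi))=\hat a(t,\xi).
\]
The inequality follows from the optimality of $\phi$. The equality follows from Lemma~\ref{lin}, since $\phi_k(\phi_s(\xi))=\phi_s(\phi_k(\xi))=M^k\T_sa(\xi)+\mathrm O(\sigma^k)$. Hence $\A_n\subset\A_t\subset\A_{n+1}$, so $\A_t=\A(x)$ for every $t\in[n,n+1]$. Moving forward to time $n+1$ also shows that
\begin{equation}\label{dist}
\operatorname{dist}(\hat a(t,\xi),\A(x))\to0\quad\text{as }\E_f(t,\xi)\to0,\text{ uniformly in }t.
\end{equation}

\medskip
\noindent$\triangleright$ \textbf{Step 5: the backward amplitudes.}
Suppose that $\E_b(\eta_j)\to0$ and $\hat b(\eta_j)\to b$. Build a pair that rests at $0$ until time $-n-j$, then follows a $1/j$-minimizer for $G_j\chi_{\eta_j}(0)$, and then reaches $z$ on $[-n,0]$ in a $1/j$-optimal way. Since $g\le\chi_{\eta_j}$, its cost is at most $G_j\chi_{\eta_j}(0)+2/j$, which tends to $v_b(z)$. This minimizing sequence has amplitude $b$ by \eqref{traj}. So $\B_0\subset\B(z)$.

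Conversely, take a minimizing sequence for $v_b(z)$. By Lemma~\ref{half}, we may modify its $j$-th term before time $-j$ so that it rests at $0$ until some integer time $-n-N_j$, with $N_j\to\infty$, and so that the sequence is still minimizing. This does not affect amplitudes. Put $\eta_j:=y_j(-n)$, and let $\q^j$ be the controls that (P3) gives on $[-n-N_j,-n]$. Since $g(\eta_j)=\chi_{\eta_j}(\eta_j)$,
\[
\int_{-\infty}^0w(y_j,u_j)\,dt\ \ge\ \tfrac12\|\q^j\|^2+\chi_{\eta_j}(\eta_j)\ \ge\ G_{N_j}\chi_{\eta_j}(0)\ \ge\ v_b(z)+\E_b(\eta_j).
\]
Hence $\E_b(\eta_j)\to0$, and $\q^j$ is an $\mathrm o(1)$-minimizer for $G_{N_j}\chi_{\eta_j}(0)$. Along a subsequence, $\hat b(\eta_j)$ tends to some $b'\in\B_0$, and by \eqref{traj} this subsequence has amplitude $b'$. If the whole sequence has an amplitude $b$, then $WM^{*k}(b-b')=\mathrm o(\rho^k)$, so $b=b'$ by Lemma~\ref{lin}. Thus $\B_0=\B(z)$.

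\medskip
\noindent$\triangleright$ \textbf{Step 6: proof of (iii).}
Let $\mathfrak m(T)$ be the maximum in \eqref{three}. For fixed $T$, test \eqref{key} along the sequences that define $\A_t$ and $\B_0$. This gives $R(T)\le-\mathfrak m(T)+\mathrm O(\beta^T)$.

For the reverse inequality, choose $(\xi_T,\eta_T)$ within $\beta^T$ of the infimum in \eqref{key}. Since $R(T)\to0$ and $\|\T_T\|\to0$, both excesses tend to $0$. By \eqref{dist} and Step~5, the distance from $(\hat a(t,\xi_T),\hat b(\eta_T))$ to $\A(x)\times\B(z)$ tends to $0$. The excesses are nonnegative, so
\[
R(T)\ge-\mathfrak m(T)-\mathrm o(\|\T_T\|)-\mathrm O(\beta^T).
\]
As $\|\T_T\|\ge\rho^T$ and $\beta<\rho$, we obtain \eqref{three}.

\medskip
\noindent$\triangleright$ \textbf{Step 7: proof of (iv).}
We have $\T_T(I-\Pi)=\mathrm O(\sigma^T)$, and $\Pi$ has finite rank. So, along some $T_j\to+\infty$, the operators $\T_{T_j}/\|\T_{T_j}\|$ converge in norm to some $\Theta=\Pi\Theta\Pi\ne0$. Choose $h\in E$ and $p\in E_*$ with $\langle p,\Theta h\rangle>0$. For small $\tau>0$, let $x:=\tau h$. By \eqref{amp}, $\A(x)$ contains $a(x)=\tau h+\mathrm O(\tau^2)$.

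We next construct $z$. For $\q=(q_k)_{k<0}$ in a small ball of $\ell^2$, the recursion $\xi_{k+1}=\Psi(\xi_k,q_k)$, $k<0$, has a unique solution in $B_r$, by contraction. This solution is square summable and smooth in $\q$. Write $Y(\q):=\xi_0$. For small $\tau$, the function $\frac12\|\q\|^2-\tau\langle p,Y(\q)\rangle$ is convex on the ball and has a critical point $\q=\mathrm O(\tau)$, which is a minimizer. Let $z:=Y(\q)$.

The corresponding backward pair has cost $\frac12\|\q\|^2-v_f(z)$, and it is optimal for $v_b(z)$. Indeed, a cheaper pair would have small total dissipation, and hence only reducible arcs. It would give $\q'$ with $Y(\q')=z$ and $\|\q'\|<\|\q\|$, contradicting minimality.

With the derivatives of $\Psi$ taken at $(\xi_{-m-1},q_{-m-1})$, the critical point equation reads
\[
p_0=\tau p,\qquad p_{m+1}=(D_\xi\Psi)^*p_m,\qquad q_{-m-1}=(D_q\Psi)^*p_m .
\]
So $p_m$, $q_{-m}$ and $\xi_{-m}$ are $\mathrm O(\tau\theta^m)$, and $p_{m+1}-M^*p_m=\mathrm O(\tau^2\theta^{2m})$. Lemma~\ref{lin} gives $p_m=M^{*m}b+\mathrm O(\sigma^m)$ with $b=\tau p+\mathrm O(\tau^2)$. Then
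\[
\xi_{-m}=\sum_{j\ge0}M^j\big(\Gamma\Gamma^*p_{m+j}+\mathrm O(\theta^{2(m+j)})\big)=WM^{*m}b+\mathrm O(\sigma^m),
\]
so $b\in\B(z)$. By (iii),
\[
\limsup_{j\to\infty}\frac{R(T_j)}{\|\T_{T_j}\|}\le-\langle b,\Theta a(x)\rangle=-\tau^2\langle p,\Theta h\rangle+\mathrm O(\tau^3),
\]
which is negative for small $\tau$. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{ode}]
Normalize $(\bar y,\bar u)=0$ and $S(0)=0$.

\smallskip
\noindent\emph{Assumptions $(H_1)$ and $(H_2)$.}
By the Kalman condition, any two small points $\xi,\eta$ are joined in time $1$ by a pair of uniform norm $\mathrm O(|\xi|+|\eta|)$. By Gronwall's lemma, an arc of small size has a uniformly small state. These facts give $(H_2)$. They also give the continuity of $S$ at $0$, since $-C_1(\xi,0)\le S(\xi)\le C_1(0,\xi)$. If $\D_{[0,1]}\to0$, then $(y,u)\to0$ in measure by \eqref{sd}. So $u\to0$ in $L^2$, because $\Omega$ is bounded, and $y\to0$ uniformly, because its speed is bounded in the unit ball. This proves $(H_1)$.

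\smallskip
\noindent\emph{A quadratic storage function.}
By \eqref{sd}, $0$ solves the static problem. Since $[A,B]$ is onto, there is a unique $\bar\lambda$ such that $w-\langle\bar\lambda,f\rangle$ is critical at $0$. For $s\in\R$, let $N_s$ be the complex kernel of $[A-is,B]$, and view $Q$ as a Hermitian form.

If $s\ne0$ and $\zeta\in N_s$, then $\tau\operatorname{Re}(e^{ist}\zeta)$ is a periodic pair of the linearized system. By the Kalman condition, an $\mathrm O(\tau^2)$ correction turns it into a closed pair of the nonlinear system over one period. Along that pair, $\int(w-\langle\bar\lambda,f\rangle)=\int w\ge0$. Letting $\tau\to0$ gives $Q\ge0$ on $N_s$. The spaces $N_s$ have constant dimension and depend continuously on $s$, so this also holds at $s=0$. Letting $s\to\infty$ gives $Q_{uu}\ge0$, hence $Q_{uu}>0$.

If the form $Q$ vanished at a nonzero $\zeta\in N_s$, then $Q\zeta=[A-is,B]^*\lambda$ for some $\lambda$, and $is$ would be an eigenvalue of \eqref{ham}. So $Q$ is positive definite on every $N_s$. The strict Kalman--Yakubovich--Popov lemma (\cite{Rantzer}, applied after a stabilizing feedback) states that this property, together with $Q_{uu}>0$, yields a symmetric matrix $Z$ such that $Q[(y,u)]^2-2\langle Zy,Ay+Bu\rangle$ is positive definite. Put
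\[
\Sigma(y):=\langle\bar\lambda,y\rangle+\tfrac12\langle Zy,y\rangle,\qquad\tilde w:=w-\langle\nabla\Sigma,f\rangle .
\]
Then $\tilde w$ has a nondegenerate local minimum at $0$. Moreover, $\tilde w(0,u)\ge\alpha(|u|)$ for all $u\in\Omega$. To see this, start from $0$, apply $u$ for a time $\tau$, and return to $0$ by a pair of norm $\mathrm O(\tau)$. Inequality \eqref{sd} gives $\tau\tilde w(0,u)+\mathrm O(\tau^2)\ge\tau\alpha(|u|)$.

\smallskip
\noindent\emph{Assumption $(H_3)$.}
Consider the small extremals $(y,\lambda,u)$ on $[0,1]$ of the Hamiltonian $\langle\lambda,f\rangle-\tilde w$, where $u$ is the smooth function of $(y,\lambda)$ given by stationarity. Along a linearized extremal, $\frac d{dt}\langle\lambda,y\rangle=D^2\tilde w(0)[(y,u)]^2$. If $y(0)=y(1)=0$, this forces $(y,u)=0$, and then $\lambda=0$ by the Kalman condition. Small extremals are thus smoothly parametrized by $\zeta=(y(0),y(1))$. We take them as the arcs $\gamma_\zeta$.

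Since $\Phi(\xi,e)=e$, (b) is trivial. Since $|\dot y|\le K(|y|+|u|)$ along these arcs, $\ell(\zeta)=\int_0^1\tilde w$ is bounded below by a positive multiple of $\|y\|_{H^1(0,1)}^2$. This gives (c).

For (a) we use a classical sufficiency argument. Choose $\delta_1$ such that $\tilde w$ is uniformly convex on $\{|y|,|u|\le\delta_1\}$. Then choose $\delta_2\le\delta_1$ such that $\tilde w\ge\alpha(\delta_1)/2$ whenever $|y|\le\delta_2$, $u\in\Omega$ and $|u|\ge\delta_1$. The function
\[
(y',u')\mapsto\tilde w(y',u')-\langle\lambda(t),f(y',u')\rangle-\langle\dot\lambda(t),y'\rangle
\]
is critical at $\gamma_\zeta(t)$. For small $\zeta$ it is a small perturbation of $\tilde w$, so $\gamma_\zeta(t)$ is its unique minimizer on $\overline B_{\delta_2}\times\Omega$. Its integral along an arc differs from the cost only by endpoint terms. Hence $\gamma_\zeta$ is the unique cheapest arc in $\overline B_{\delta_2}$ with its endpoints, which gives (a).

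\smallskip
\noindent\emph{Assumption $(H_4)$ and formula \eqref{TW}.}
The tangent problem is the LQ problem with data $(A,B,D^2\tilde w(0))$, restricted to pairs that are optimal on each $[k,k+1]$. This restriction changes neither the infinite-horizon optimum nor the supremum \eqref{gram}. The forms $D^2\tilde w(0)$ and $Q$ differ by an exact derivative, so they give the same stabilizing Riccati feedback $u=F_-y$, and $A_-=A+BF_-$. After completing the square, the expression in \eqref{gram} becomes $\langle p,y(N)\rangle-\frac12\int_0^N|Q_{uu}^{1/2}(u-F_-y)|^2dt$. This yields \eqref{TW}. Finally, $(H_4)$ holds because $\T_1$ is an invertible matrix.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{heat}]
Here pairs are strong solutions, $\|\cdot\|$ is the $L^2$ norm, and $\|y\|_X=\|\nabla y\|$. The steady optimality system is
\[
-\Delta\bar y+\bar y^3=1_\omega\bar\lambda,\qquad\Delta\bar\lambda-3\bar y^2\bar\lambda=\bar y-y_d,\qquad\bar u=\bar\lambda|_\omega .
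\]
Its linearization at $0$ is Fredholm of index zero from $(H^2\cap H_0^1)^2$ to $(L^2)^2$. It is injective, because an element of the kernel satisfies $\|y\|^2+\|1_\omega\lambda\|^2=0$ and then $\Delta\lambda=0$. So for small $y_d$ there is a solution that is small in $H^2\subset L^\infty$.

\smallskip
\noindent\emph{Assumption $(H_1)$.}
Let $y,u$ now denote the deviations from $\bar y,\bar u$. They satisfy $\partial_ty-\Delta y+\mathcal N(y)=1_\omega u$, where $\mathcal N(y):=(\bar y+y)^3-\bar y^3$ and $y\,\mathcal N(y)\ge y^4/4$. With $S(y):=\langle\bar\lambda,y\rangle+\frac14\|y\|^2$, we compute
\begin{align*}
w-\tfrac d{dt}S(y)={}&\tfrac12\Big(\|y\|^2+\|u\|^2-\langle1_\omega u,y\rangle+\|\nabla y\|^2+\int y\,\mathcal N(y)\Big)\\
&+\int\bar\lambda(3\bar yy^2+y^3)\ \ge\ \tfrac14\big(\|y\|_X^2+\|u\|^2\big),
\end{align*}
using $2|y|^3\le y^2+y^4$ and the smallness of $\bar y,\bar\lambda$. The energy $\mathcal H(y):=\frac12\|y\|_X^2+\int_{\mathcal O}\int_0^y\mathcal N$ satisfies $\frac12\|y\|_X^2\le\mathcal H(y)\le K(\|y\|_X^2+\|y\|_X^4)$ and $\frac d{dt}\mathcal H\le\frac14\|u\|^2$. Integrating from a time at which $\|y\|_X$ is minimal gives
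\begin{equation}\label{en}
\|y(1)\|_X^2+\int_0^1\|u\|^2dt\le K\big(\D_{[0,1]}+\D_{[0,1]}^2\big).
\end{equation}
This proves $(H_1)$.

\smallskip
\noindent\emph{Assumption $(H_3)$.}
Take $e=u\in L^2((0,1)\times\omega)$. The map $\mathcal N:H_0^1\to L^2$ is a continuous polynomial, so maximal regularity and the implicit function theorem give smoothness. Uniqueness of solutions gives (a). By \eqref{en}, (c) holds with $\Sigma=S+\delta\|\cdot\|_X^2$ for small $\delta>0$.

For (b) we use the Carleman estimate of \cite{FI}. Let $\tau:=1/(t(1-t))$. There is a smooth $\psi>0$ on $\overline{\mathcal O}$ such that, for large $s$ and for $\varphi$ vanishing on $\partial\mathcal O$,
\[
\iint e^{-2s\tau\psi}\big(s\tau|\nabla\varphi|^2+s^3\tau^3\varphi^2\big)\le K\iint e^{-2s\tau\psi}\big(|\partial_t\varphi+\Delta\varphi|^2+1_\omega s^3\tau^3\varphi^2\big).
\]
The linearization along a small arc has the potential $m:=3(\bar y+y)^2\ge0$, which is bounded in $L^\infty(0,1;L^3)$. By Sobolev's inequality, $\|m\varphi e^{-s\tau\psi}\|\le K\|\nabla(\varphi e^{-s\tau\psi})\|$. For solutions of $\partial_t\varphi+\Delta\varphi=m\varphi$, the first term on the right is therefore absorbed when $s$ is large. Since $\|\varphi(0)\|\le\|\varphi(t)\|$, we obtain $\|\varphi(0)\|\le K\|\varphi\|_{L^2((0,1)\times\omega)}$, uniformly in the arc. By duality, for all small $\zeta$ and all $h\in X$, there is $\hat e$ with $D\Phi(\zeta)(h,\hat e)=0$ and $\|\hat e\|\le K\|h\|_X$.

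Move from $\xi$ to $\xi'$ in $j$ equal steps, correcting the control in this way at each step. This gives $e_j$ with $\|e_j-e\|\le K\|\xi'-\xi\|_X$ and $\Phi(\xi',e_j)=\Phi(\xi,e)+\mathrm O(1/j)$. By the Aubin--Lions lemma we can pass to the limit in the equation, and any weak limit point $e'$ of $(e_j)$ satisfies (b).

\smallskip
\noindent\emph{Assumption $(H_4)$.}
Up to endpoint terms, the tangent problem has dynamics $\partial_ty=(\Delta-3\bar y^2)y+1_\omega u$ and running cost $\frac12\int(1+6\bar\lambda\bar y)y^2+\frac12\|u\|^2$, with $1+6\bar\lambda\bar y\ge\frac12$. By standard LQ theory \cite{CuZw}, the optimal feedback is $u=-1_\omega P_+y$ with $P_+$ bounded on $L^2$. So $\T_t$ is the restriction to $X$ of the analytic semigroup generated by $A_-:=\Delta-3\bar y^2-1_\omega P_+$. As $\T_1$ maps $X$ boundedly into $H^2$, it is compact.

By Keldysh's theorem \cite[Chapter~V, \S10]{GK}, a bounded perturbation of a self-adjoint operator with resolvent in a Schatten class has a complete system of generalized eigenvectors. In particular, $A_-$ has an eigenvalue. Thus $\T_1$ has positive spectral radius, and $(H_4)$ holds.

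\smallskip
Finally, with $u=0$ every solution satisfies $\int_0^\infty\|y\|_X^2dt<+\infty$. By $(H_2)$ it can then be steered to the turnpike, so $v_f$ is finite on $X$. By Lemma~\ref{half}, $v_b(z)$ is finite exactly when $z$ is reachable from the turnpike.
\end{proof}

\section{Conclusions}

Strict dissipativity and local controllability to trajectories at small cost suffice for the two-term expansion, in any dimension. Under the local conditions $(H_3)$ and $(H_4)$, the remainder is governed by the slowest closed-loop modes, and its leading part is the interaction of the two boundary layers. Without the spectral gap, which may fail for wave equations, we obtain only the exponential bound of Theorem~\ref{main}(ii). We do not know the third term in that case, nor for degenerate turnpikes.

\end{document}
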